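# A Square-Root Law for the Bias of Inexact Replica Exchange in Diffusion Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Replica exchange steers a diffusion sampler towards a tilted target by moving replicas down and up a ladder of noise levels. The upward move requires the sampler's intractable time reversal. CREPE substitutes the noising kernel and incurs a bias of unknown size, while ENCORE avoids the substitution by storing trajectories. We determine the worst-case order of this bias. Suppose the kernels of a non-reversible replica exchange sampler commit a total Kullback–Leibler error $\mathcal E$ per sweep. For ladders with bounded look-ahead weights and bounded total discrepancy, the output has total variation bias $O(\sqrt{(1+\bar\Lambda)\mathcal E})$, where $\bar\Lambda$ is a uniform version of the communication barrier. The bound has no further dependence on the number of levels or the dimension. It holds over arbitrarily long runs and assumes neither efficient local exploration nor a spectral gap. For CREPE it improves to $O(\sqrt{\bar\Lambda\mathcal E})$, so accurate guidance compensates for an inaccurate reversal. A two-dimensional example attains this order for large barriers. It also shows that, without guidance, adding levels can drive the bias close to one for a fixed model with arbitrarily small reversal error.

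## 1 Introduction

Given a pretrained sampler with output law $p_0$ and a reweighting function $G_0$, inference-time control seeks samples from $\pi_0\propto G_0p_0$. Replica exchange does this with one replica per noise level. CREPE (He et al., 2026) moves replicas down with the denoiser and up with the model's noising kernel. It stores one state per level and has been used for molecular sampling (Omidi et al., 2026).

Yu et al. (2026) point out that this exchange is exact only when the noising kernel reverses the sampler. Their method, ENCORE, restores exactness by storing partial trajectories, which raises the memory for $N$ levels in dimension $d$ from $O(Nd)$ to $O(N^2d)$. They identify the error in a single CREPE acceptance ratio and suggest that a finer ladder reduces the bias. They do not bound the effect on the samples, so it is not known how much accuracy the extra memory buys.

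The same question arises whenever replica exchange uses approximate kernels, such as unadjusted Langevin steps. Standard perturbation bounds multiply the error per step by the mixing time of the whole chain. Without local mixing, a ladder needs at least $N$ sweeps to replace its replicas, so these bounds deteriorate with $N$. Following one replica is not enough either, because its moves depend on partners that are themselves biased.

We prove that the squared bias is at most of order $(1+\bar\Lambda)\mathcal E$, and that this order is attained. The proof turns one sweep into an estimator of the bias. This estimator has mean zero when the sweep is run backwards in time, and its variance is of the order of the barrier. A small kernel error makes the two directions of time hard to distinguish, which forces the bias to be small. Table 1 lists the consequences for diffusion control.

**Table 1.** Asymptotic bias of parallel control with $N$ levels and reversal error $\mathcal E$.

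| Method | Memory | Bias | Effect of increasing $N$ |
|---|---|---|---|
| ENCORE (Yu et al., 2026) | $O(N^2d)$ | $0$ | none |
| CREPE, guided (Theorem 3.2) | $O(Nd)$ | $O(\sqrt{\mathcal E})$ | bound is unchanged |
| CREPE, unguided (Theorems 3.2, 3.3) | $O(Nd)$ | $O(N^{1/4}\sqrt{\mathcal E})$ | bias can approach one |

## 2 Background

### 2.1 Non-Equilibrium Replica Exchange

Let $\pi_N,\ldots,\pi_0$ be laws on standard Borel spaces. The reference $\pi_N$ can be sampled and $\pi_0$ is the target. Adjacent levels are linked by a downward proposal $Q_{n-1|n}$ and an upward proposal $Q'_{n|n-1}$ (Ballard and Jarzynski, 2009; Zhang et al., 2026). We assume that the incremental weight

$$w_{n-1,n}=\frac{\mathrm d(\pi_{n-1}\otimes Q'_{n|n-1})}{\mathrm d(\pi_n\otimes Q_{n-1|n})}$$

exists and is positive. An exchange between $x_{n-1}$ and $x_n$ draws $y_{n-1}\sim Q_{n-1|n}(\cdot\mid x_n)$ and $y_n\sim Q'_{n|n-1}(\cdot\mid x_{n-1})$. It moves to $(y_{n-1},y_n)$ with probability

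$$\min\Big\{1,\ \frac{w_{n-1,n}(y_{n-1},x_n)}{w_{n-1,n}(x_{n-1},y_n)}\Big\}.\tag{1}$$

The lower and upper levels then receive local moves $U_{n-1}$ and $U'_n$, which preserve their respective laws and may be the identity. Identity proposals give parallel tempering.

A *sweep* redraws level $N$, attempts the exchanges $n=N,\ldots,1$ in order, and records the state at level $0$. We write $x_0^m$ for the output of sweep $m$. The even–odd schedule of Syed et al. (2022) is a pipelined sequence of sweeps: it performs exchange $n$ of sweep $m$ at iteration $2m+N-n$, which preserves the order of any two exchanges sharing a level. Sweeps leave $\Pi=\pi_{N-1}\otimes\cdots\otimes\pi_0$ invariant.

### 2.2 Inference-Time Control

Let the sampler have kernels $P_{n-1|n}$, marginals $p_n$ and time reversals $P_{n|n-1}$. Positive potentials $G_n$ define the ladder $\pi_n\propto G_np_n$. We require only that $\pi_N$ can be sampled, which holds in particular when $G_N\equiv1$. With $Q'_{n|n-1}=P_{n|n-1}$,

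$$w_{n-1,n}(y,x)\ \propto\ \frac{G_{n-1}(y)\,P_{n-1|n}(y\mid x)}{G_n(x)\,Q_{n-1|n}(y\mid x)}.\tag{2}$$

The proposal is *unguided* if $Q_{n-1|n}=P_{n-1|n}$. The weight is constant when the $G_n$ are the Doob potentials $G_n^*(x)=\mathbb E[G_0(X_0)\mid X_n=x]$ and $Q_{n-1|n}\propto G^*_{n-1}P_{n-1|n}$.

### 2.3 Inexact Runs

An *inexact run* keeps the rule (1) but replaces any of the proposals, local moves or reference draws by approximations. Each use of an approximate kernel costs $\mathrm{KL}(\text{implemented}\,\|\,\text{exact})$, evaluated at the current state. Let $\mathcal E$ be the expected total cost of $M$ sweeps divided by $M$, and let $\mathcal H_0=\mathrm{KL}(\text{initial law}\,\|\,\Pi)$.

CREPE uses (1) with the weight (2), but draws the upward proposal from the noising kernel $\widehat P_{n|n-1}$. It is therefore an inexact run, and $\mathcal E$ is its *reversal error*

$$\mathcal E=\sum_{n=1}^N\mathbb E\,\mathrm{KL}\big(\widehat P_{n|n-1}(\cdot\mid x_{n-1})\,\big\|\,P_{n|n-1}(\cdot\mid x_{n-1})\big),$$

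averaged along the run. In continuous time, Girsanov's theorem expresses this as an integrated squared error between the model score and $\nabla\log p_t$.

## 3 Results

### 3.1 The Bias of Inexact Replica Exchange

Throughout, $c$ and $C$ are positive universal constants that may change from line to line.

**Barrier and discrepancy.** Let $\lambda_n\ge0$ satisfy

$$\mathbb E\big[(\log w_{n-1,n})^2\,e^{648|\log w_{n-1,n}|}\big]\le\lambda_n^2\tag{3}$$

whenever one state of the pair is fixed and the other is drawn from the corresponding exact proposal. The number 648 is not optimised. On a fine ladder, $\lambda_n$ is of the order of the largest conditional root mean square log-weight. Define

$$\bar\Lambda=\sum_n\lambda_n,\qquad \mathcal D=\sum_n\lambda_n^2 .$$

These are uniform versions of the communication barrier and of the total discrepancy of sequential annealing. Exchange $n$ is rejected with probability at most $2\lambda_n$.

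**Look-ahead weights.** Let

$$K_nf(x)=\int Q_{n-1|n}(\mathrm dy\mid x)\,w_{n-1,n}(y,x)\,U_{n-1}f(y),\qquad \kappa=\sup_{n\ge k}\,\sup_x\,K_nK_{n-1}\cdots K_k\mathbf 1(x).$$

We have $\pi_nK_n=\pi_{n-1}$, so $\kappa\ge1$. In control without local moves, suppose $G_n/G_n^*$ varies by at most a factor $a$ within each level. Then $h_n=K_n\cdots K_1\mathbf 1\propto G_n^*/G_n$ has mean one and lies in $[1/a,a]$. Hence $K_n\cdots K_k\mathbf 1\le aK_n\cdots K_kh_{k-1}=ah_n$, and $\kappa\le a^2$.

**Theorem 3.1.** *Let $C_*=Ce^{C\mathcal D}\kappa^2$. Every inexact run of $M$ sweeps satisfies the following.*

*(a) The outputs obey*

$$\frac1M\sum_{m=1}^M\mathrm{TV}\big(\mathrm{Law}(x_0^m),\pi_0\big)^2\le C_*(1+\bar\Lambda)\Big(\mathcal E+\frac{\mathcal H_0}{M}\Big).$$

*(b) For every $f$ with values in $[0,1]$,*

$$\mathbb E\Big(\frac1M\sum_{m=1}^Mf(x_0^m)-\pi_0f\Big)^2\le C_*(1+\bar\Lambda)\Big(\mathcal E+\frac{1+\mathcal H_0}{M}\Big).$$

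*(c) If only the upward proposals are inexact, and they also satisfy (3), then (a) holds with $\bar\Lambda$ in place of $1+\bar\Lambda$.*

The proof is in Appendix A. Define the *asymptotic bias*

$$\mathcal B=\limsup_{M\to\infty}\ \mathrm{TV}\Big(\frac1M\sum_{m\le M}\mathrm{Law}(x_0^m),\ \pi_0\Big).$$

In statements about $\mathcal B$, we take $\mathcal H_0<\infty$ and let $\mathcal E$ denote its upper limit as $M\to\infty$. For CREPE, part (c) gives

$$\mathcal B\le\sqrt{C_*\,\bar\Lambda\,\mathcal E}.$$

CREPE is thus doubly robust. Its bias is small if the reversal is accurate, and also if the guidance is close to the Doob transform.

**Initialisation.** Initialise each level by an independent run of the downward proposals and local moves. Weighting such a run by the product of its incremental weights gives the correct marginal, so data processing and (3) give $\mathcal H_0\le N\bar\Lambda$. The theorem is therefore a finite-time guarantee from an available initial law. With $\mathcal E=0$ it also applies to ENCORE with bounded weights, where the upward proposal is truncation.

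### 3.2 Diffusion Models

Let $P_{n-1|n}$ be an Euler–Maruyama step of length $\Delta t_n$ for $\mathrm dX_t=b_t(X_t)\,\mathrm dt+\sigma_t\,\mathrm dB_t$, with $\sum_n\Delta t_n=1$ and $G_n=G_{t_n}$. The guided proposal adds $\sigma_t\sigma_t^\top\nabla\log G_t$ to the drift. We use no local moves.

**Theorem 3.2.** *Assume that $\sigma_t$ is continuous and invertible, and that $b_t$, $\partial_t\log G_t$, $\nabla\log G_t$ and $\nabla^2\log G_t$ are bounded. Assume also that the $\log p_n$ are uniformly Lipschitz. There is a constant $C'$, depending only on these bounds and the dimension, such that on every sufficiently fine schedule:*

*(a) guided CREPE has $\mathcal B\le C'\sqrt{\mathcal E}$;*

*(b) unguided CREPE has $\mathcal B\le C'N^{1/4}\sqrt{\mathcal E}$.*

The proof is in Appendix B.

### 3.3 A Matching Example

The state is $(x,z)\in\mathbb R^2$, and the two coordinates evolve independently under the sampler. The parameters are $\theta\in(0,1]$ and $\gamma,\beta>0$.

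- The first coordinate starts from the density $e^{-2|x|}$ and takes Brownian steps of variance $1/N$. Its noising kernel is its exact reversal.
- The second starts from $\mathcal N(0,1)$ and takes steps $z\mapsto\rho z+\sqrt{1-\rho^2}\,\xi$, where $\rho=e^{-\gamma/N}$ and $\xi\sim\mathcal N(0,1)$. This kernel is its own reversal. The noising kernel adds $(1-\rho)\beta$ to its mean.

We take $G_n\propto e^{\theta x}$, which are the exact Doob potentials up to constants. We run unguided CREPE from $\Pi$ without local moves. At every state the summed reversal error is

$$\mathcal E=\frac{N\beta^2}{2}\,\frac{1-\rho}{1+\rho}\le\frac{\gamma\beta^2}{4}.\tag{4}$$

**Theorem 3.3.** *In this example $\kappa=1$, $\mathcal D\le C$, and $\bar\Lambda$ and the summed rejection rate are both of order $\theta\sqrt N$. Let $\epsilon>0$.*

*(a) If $\theta\sqrt N\ge C$, there are $\gamma,\beta$ with $\mathcal E\le\epsilon$ and*

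$$\mathcal B\ge c\min\big\{1,\sqrt{\bar\Lambda\epsilon}\big\}.$$

*(b) For $\theta=1$, there are $\gamma,\beta$ independent of $N$ with $\mathcal E\le\epsilon$ for all $N$ and*

$$\liminf_{N\to\infty}\mathcal B\ge1-\epsilon.$$

The proof is in Appendix C. Part (a) matches Theorem 3.1 for every barrier between a large constant and order $\sqrt N$. At $\theta=1$ it attains the exponent $1/4$. The reason is that a typical output replica has made at least order $\bar\Lambda N$ upward moves, and so has accumulated the reversal error of $\bar\Lambda$ passes.

Part (b) shows that a finer ladder need not reduce the bias. Refinement can reduce discretisation error, but without guidance it can also amplify model error. This agrees with the perturbed one-dimensional experiment of Yu et al. (2026, App. E.1), where CREPE's Wasserstein error is $0.32$, $0.47$ and $0.65$ with 6, 11 and 51 replicas.

### 3.4 Related Work

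**Replica exchange.** The closest result is the error formula for one CREPE exchange in Yu et al. (2026, App. B). For exact samplers, Syed et al. (2022) and Surjanovic et al. (2024) relate the barrier to restart rates and convergence under efficient local exploration. Woodard et al. (2009), Lee and Shen (2023), Son (2026) and Rudzis (2026) bound spectral gaps of exact tempering chains. Conditions like our bound on $\kappa$ are standard for sequential Monte Carlo and value-guided sampling (Del Moral, 2004; Golowich et al., 2026).

**Perturbed Markov chains.** Mitrophanov (2005) and Rudolf and Schweizer (2018) bound the bias through a convergence rate for the full chain. Dupuis et al. (2016) bound it through the relative entropy rate, which is our $\mathcal E$, and a cumulant generating function of the exact chain. Birrell and Rey-Bellet (2020) control that function by functional inequalities. We use the same measure of error. The new ingredient is Proposition A.5, which supplies the required control for replica exchange directly in terms of the barrier.

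**Techniques.** Deducing accuracy from small entropy dissipation has precedents in Balasubramanian et al. (2022) and Liu et al. (2024). Comparing a statistic under forward and reversed dynamics is in the spirit of thermodynamic uncertainty relations (Barato and Seifert, 2015). Part (b) of Theorem 3.1 uses the conditioning argument of Marton (1996).

## 4 Limitations and Future Work

The factor $e^{C\mathcal D}$ is bounded on equally spaced ladders with $N\gtrsim\bar\Lambda^2$, but is large when $N$ is only proportional to a large barrier. Condition (3) is uniform in the state, and the constants are far from practical values. The error $\mathcal E$ is averaged along the run, and we do not bound it by a training loss. Errors in the acceptance ratio are covered only when they can be rewritten as kernel errors, as for CREPE with tilted targets. We do not claim sharpness in $\kappa$, or for $\bar\Lambda<1$.

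## A Proof of Theorem 3.1

In the appendices, $j$ counts steps from the reference. We write $\nu_j=\pi_{N-j}$, and write $Q_j,Q'_j,w_j,\lambda_j$ for the objects linking $\nu_{j-1}$ and $\nu_j$. For $j\le k$, let $K_{j,k}$ be the product of the look-ahead operators of steps $j+1,\ldots,k$, with $K_{j,j}$ the identity. Then $\nu_jK_{j,k}=\nu_k$ and $K_{j,k}\mathbf 1\le\kappa$.

We use the Hellinger distance, defined by $\mathfrak h(\mu,\mu')^2=\int(\sqrt{\mathrm d\mu}-\sqrt{\mathrm d\mu'})^2$. It satisfies $\mathfrak h^2\le\mathrm{KL}$ and

$$|\mu(\xi)-\mu'(\xi)|\le\mathfrak h\sqrt{2\mu(\xi^2)+2\mu'(\xi^2)},\qquad \mu'(A)\le2\mu(A)+2\mathfrak h^2 .\tag{5}$$

### A.1 One Sweep in Both Directions

An *edge* at step $j$ is a pair consisting of an upper and a lower state. Put $\nu_j^\downarrow=\nu_{j-1}\otimes Q_j$ and $\nu_j^\uparrow=\nu_j\otimes Q_j'$, so that $\nu_j^\uparrow=w_j\nu_j^\downarrow$. Let $\alpha_j(z,v)=\min\{1,w_j(z)/w_j(v)\}$.

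A sweep maps a ladder $X$ to a ladder $X'$ as follows. Extend the $j$-th state of $X$ upwards by $Q_j'$ to an edge $V_j$, and draw $c_0\sim\nu_0$. Then, for $j=1,\ldots,N$:

1. Extend $c_{j-1}$ downwards by $Q_j$ to an edge $Z_j$.
2. Draw $I_j\sim\mathrm{Bernoulli}(\alpha_j(Z_j,V_j))$. Set $(O_j,R_j)=(V_j,Z_j)$ if $I_j=1$, and $(O_j,R_j)=(Z_j,V_j)$ otherwise.
3. Apply the local moves. The upper end of $O_j$ is left behind, and the lower end of $R_j$ becomes $c_j$.

The output is $c_N$. The ladder $X'$ consists of $c_N$ and the states left behind below the reference level.

Let $\mathbb P$ be the law of an exact sweep with $X\sim\Pi$. A *forward law* $\mathbb F$ has a density with respect to $\mathbb P$ that depends only on $X$. It is an exact sweep from another initial law. A *backward law* $\mathbb B$ has a density that depends only on $X'$.

**Lemma A.1 (Reversal).** *The following hold under every backward law.*

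*(i) Given $O_1,\ldots,O_j$, $R_j$, $c_j$, $X'$ and all variables of the steps after $j$, the decision $I_j$ is $\mathrm{Bernoulli}(\alpha_j(O_j,R_j))$.*

*(ii) Given $X'$, the variables of the steps after $j$, the upper end of $O_j$ and the lower end of $R_j$, the other two ends are independent draws from $Q_j$ and $Q'_j$.*

*Proof.* Both statements condition on $X'$, so it suffices to work under $\mathbb P$. Suppose $(Z_j,V_j)\sim\nu_j^\downarrow\otimes\nu_j^\uparrow$ independently of $(O_{<j},V_{>j})$, as holds for $j=1$. Its law restricted to $I_j=1$ is

$$\min\{w_j(z),w_j(v)\}\,\nu_j^\downarrow(\mathrm dz)\,\nu_j^\downarrow(\mathrm dv),$$

which is symmetric. Hence $(O_j,R_j,I_j)$ has the same law as $(Z_j,V_j,I_j)$. It follows inductively that $O_1,\ldots,O_j,R_j,V_{j+1},\ldots,V_N$ are independent and $c_j\sim\nu_j$, so the supposition holds at the next step.

The later steps and $X'$ are generated from $V_{>j}$, the upper ends of $O_{\le j}$, the lower end of $R_j$ and fresh randomness. Both claims follow. ∎

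Define

$$\ell_j=\max\{|\log w_j(Z_j)|,|\log w_j(V_j)|\},\qquad \zeta_j=\frac{I_j}{\alpha_j(O_j,R_j)}-1,$$

$$t_j=(1-I_j)+(e^{4\ell_j}-1),\qquad T=\sum_jt_j,\qquad\Gamma=\sum_j2\ell_j(1-I_j).$$

Since $\alpha_j(O_j,R_j)\ge e^{-2\ell_j}$, each of $|\zeta_j|$, $\zeta_j^2$ and $(1+\zeta_j)^2-1$ is at most $t_j$.

**Lemma A.2 (Moments).** *Under every forward or backward law,*

$$\mathbb E\,T^2\le C(\bar\Lambda+\bar\Lambda^2),\qquad\mathbb E\,e^{324\Gamma}\le e^{C\mathcal D}.$$

*If $\bar\Lambda\le1$, then also $\mathbb E[T^2e^{2\sum_j\ell_j}]\le C\bar\Lambda$.*

*Proof.* Reveal the steps in increasing order under $\mathbb F$ and in decreasing order under $\mathbb B$. Let $\mathbb E_j$ condition on those revealed before step $j$. By (3) and Lemma A.1,

$$\mathbb E_j[\ell_j^2e^{648\ell_j}]\le2\lambda_j^2.$$

Given also the two edges, the rejection probability is at most $2\ell_j$. Using $e^x-1\le xe^x$,

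$$\mathbb E_j\,e^{648\ell_j(1-I_j)}\le1+\mathbb E_j[2\ell_j\cdot648\ell_je^{648\ell_j}]\le1+C\lambda_j^2 .$$

Successive conditioning gives the bound on $\Gamma$. In the same way, with Cauchy–Schwarz,

$$\mathbb E_je^{2\ell_j}\le1+C\lambda_j,\qquad \mathbb E_j[t_je^{2\ell_j}]\le C\lambda_j,\qquad\mathbb E_j[t_j^2e^{2\ell_j}]\le C(\lambda_j+\lambda_j^2).$$

Expand $T^2=\sum_{i,j}t_it_j$ and condition successively in each term. Since $\mathcal D\le\bar\Lambda^2$, the other two bounds follow. ∎

### A.2 An Estimator of the Bias

Fix a forward law $\mathbb F$ and a backward law $\mathbb B$, and put $\mathfrak h=\mathfrak h(\mathbb F,\mathbb B)$. For a sequence of edges $u=(u_1,\ldots,u_N)$, define

$$L_k(u)=-\sum_{i\le k}\log w_i(u_i).$$

Let $u^j=(O_1,\ldots,O_j,V_{j+1},\ldots,V_N)$, so that $u^0=V$ and $u^N=O$. An acceptance leaves this sequence unchanged. A rejection replaces $V_j$ by $Z_j$, which has smaller weight. Therefore, for all $j$ and $k$,

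$$L_k(V)\le L_k(u^j)\le L_k(O)\le L_k(V)+\Gamma.\tag{6}$$

For $k=1,\ldots,N$, let $F_k(u)$ depend only on $u_1,\ldots,u_k$, and suppose at most one $F_k(u)$ is nonzero for each $u$. Put $F_0=0$. Let $|f_k|\le1$ be functions of a state. Define

$$\Phi_j=\sum_{k\ge j}F_k(u^j)\,e^{L_k(u^j)-L_j(u^j)}\,K_{j,k}f_k(c_j),\qquad\Xi=\sum_{j=1}^N\Phi_j\zeta_j,$$

and let $\Phi^*=\max_{0\le j\le N}|\Phi_j|$.

**Lemma A.3 (Bias identity).** *If $\Phi^*(1+T)$ is integrable under both laws, then $\mathbb E_{\mathbb B}\Xi=0$ and*

$$\mathbb E_{\mathbb F}\Xi=\sum_k\nu_k(f_k)\,\mathbb E_{\mathbb F}\big[F_k(V)e^{L_k(V)}\big]-\sum_k\mathbb E_{\mathbb F}\big[F_k(O)f_k(c_k)\big].\tag{7}$$

*If $\Phi^*$ is bounded and $\bar\Lambda\ge1$, then*

$$|\mathbb E_{\mathbb F}\Xi|\le C\,\mathfrak h\sqrt{\bar\Lambda}\,\big(\mathbb E_{\mathbb F}\Phi^{*4}+\mathbb E_{\mathbb B}\Phi^{*4}\big)^{1/4}.\tag{8}$$

*Proof.* *Backward law.* The variables conditioned on in Lemma A.1(i) determine $\Phi_j$ and all later terms of $\Xi$. Given them, $\zeta_j$ has mean zero. So the terms of $\Xi$ are martingale differences in decreasing order. This gives $\mathbb E_{\mathbb B}\Xi=0$ and, for bounded $\Phi^*$,

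$$\mathbb E_{\mathbb B}\Xi^2\le\mathbb E_{\mathbb B}[\Phi^{*2}T].$$

*Forward law.* Let $\mathcal F_j$ be generated by all of $V$, by $c_0$ and by the first $j$ steps. Put $J_k=F_k(O)f_k(c_k)$, so that $J_0=0$ and $J_N=\Phi_N$.

The variable $\Phi_j(1+\zeta_j)$ vanishes on rejection. On acceptance $u^j=u^{j-1}$, and

$$\frac{\alpha_j(Z_j,V_j)}{\alpha_j(V_j,Z_j)}=\frac{w_j(Z_j)}{w_j(V_j)}.$$

Averaging over $Z_j$ and the local move, the factor $w_j(Z_j)$ turns $K_{j,k}$ into $K_{j-1,k}$. The factor $1/w_j(V_j)$ turns $e^{-L_j}$ into $e^{-L_{j-1}}$. Hence

$$\mathbb E_{\mathbb F}[\Phi_j(1+\zeta_j)\mid\mathcal F_{j-1}]=\Phi_{j-1}-J_{j-1}.$$

Let $\mathcal M$ be the sum of the martingale differences $\Phi_j(1+\zeta_j)-\Phi_{j-1}+J_{j-1}$. Telescoping gives

$$\Xi=\mathcal M+\Phi_0-\sum_kJ_k .$$

Since $c_0\sim\nu_0$ is independent of $V$, taking expectations proves (7).

*Second moment.* Each $J_j$ equals $0$ or $\Phi_j$, so $(\Phi_j-J_j)^2=\Phi_j^2-J_j^2$. At most one $J_j$ is nonzero. A second telescoping gives

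$$\mathbb E_{\mathbb F}\mathcal M^2=\mathbb E_{\mathbb F}\Big[\sum_{j=1}^N\Phi_j^2\big((1+\zeta_j)^2-1\big)+\sum_kJ_k^2-\Phi_0^2\Big]\le\mathbb E_{\mathbb F}[\Phi^{*2}(1+T)].$$

Under both laws, Cauchy–Schwarz and Lemma A.2 now give

$$\mathbb E\,\Xi^2\le C\,\mathbb E[\Phi^{*2}(1+T)]\le C\bar\Lambda\,(\mathbb E\,\Phi^{*4})^{1/2}.$$

Applying (5) to $\Xi$ proves (8). ∎

### A.3 Controlling the Partners

The factors $e^{L_k-L_j}$ can be exponentially large in $\bar\Lambda$. We cannot estimate them under $\Pi$, because the ladder as a whole may be far from $\Pi$. Instead we apply Lemma A.3 to the event that they are large. Define

$$L^*=\max_{j,k}|L_k(u^j)|,\qquad p(a)=\mathbb F(L^*\ge a)+\mathbb B(L^*\ge a).$$

**Lemma A.4 (Tail bound).** *Suppose $\bar\Lambda\ge1$, and let $\varepsilon\in(0,1)$ satisfy $\varepsilon\ge\kappa\sqrt{\bar\Lambda}\,\mathfrak h$. Then*

$$p(a)\le Ce^{C\mathcal D}e^{-9a}\qquad\text{for }0<a\le a_*:=\tfrac19\log(1/\varepsilon).$$

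*Proof.* Fix $0<s\le a$, and take $f_k\equiv1$ throughout.

*Step 1: exits at the top.* Let $\mathcal U$ be the set of sequences $u$ for which $k\mapsto L_k(u)$ leaves $(-a-s,a)$ and first does so at the top. Set $F_k=e^{-L_k}$ if this exit occurs at step $k$, and $F_k=0$ otherwise. Up to the exit, $L_j>-2a$. Hence $\Phi^*\le\kappa e^{2a}\mathbf 1\{L^*\ge a\}$. By (7) and (8),

$$\mathbb F(V\in\mathcal U)\le e^{-a}p(a)+C\varepsilon e^{2a}p(a)^{1/4}.$$

*Step 2: exits at the bottom.* Let $\mathcal L$ be the set of sequences for which $L_k$ leaves $(-a,a+s)$ and first does so at the bottom. Let $F_k$ indicate that this exit occurs at step $k$. Then $L_k\le L_j$ for $j\le k$, so $\Phi^*\le\kappa\mathbf 1\{L^*\ge a\}$. Hence

$$\mathbb F(O\in\mathcal L)\le e^{-a}p(a)+C\varepsilon\,p(a)^{1/4}.$$

*Step 3: a recursion.* Suppose $\Gamma\le s$. If $L_k(O)$ first leaves $(-a,a+s)$ at the top, then (6) gives $V\in\mathcal U$. If it never leaves, then (6) gives $L^*<a+s$. Therefore

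$$\{L^*\ge a+s\}\subseteq\{\Gamma>s\}\cup\{V\in\mathcal U\}\cup\{O\in\mathcal L\}.$$

By (5), $p(a+s)\le3\,\mathbb F(L^*\ge a+s)+2\varepsilon^2$. Young's inequality gives

$$\varepsilon e^{2a}p(a)^{1/4}\le e^{-a}p(a)+\varepsilon^{4/3}e^{3a}.$$

Combining these bounds,

$$p(a+s)\le C\big[e^{-a}p(a)+\varepsilon^{4/3}e^{3a}+\mathbb F(\Gamma>s)\big].$$

*Step 4: iteration.* Apply the recursion 18 times, going from $a/2$ to $a$ in steps of $a/36$. Each step contributes a factor of at most $Ce^{-a/2}$, so

$$p(a)\le C\big[e^{-9a}+\varepsilon^{4/3}e^{3a}+\mathbb F(\Gamma>a/36)\big].$$

Lemma A.2 bounds the last term by $e^{C\mathcal D-9a}$. For $a\le a_*$ we have $\varepsilon^{4/3}\le e^{-12a}$, which bounds the middle term by $e^{-9a}$. ∎

**Proposition A.5 (Bias and irreversibility).** *For every forward law $\mathbb F$ and backward law $\mathbb B$,*

$$\mathrm{TV}\big(\mathrm{Law}_{\mathbb F}(c_N),\pi_0\big)\le Ce^{C\mathcal D}\,\kappa\sqrt{\bar\Lambda}\;\mathfrak h(\mathbb F,\mathbb B).$$

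*Proof.* Let $|f|\le1$ with $\pi_0f=0$. Take $f_N=f$, and $F_k=0$ for $k<N$.

If $\bar\Lambda\le1$, take $F_N\equiv1$. Then $\Phi^*\le\kappa e^{\sum_j\ell_j}$ and $|\Xi|\le\Phi^*T$. The estimates in Lemma A.2 give the required integrability and $\mathbb E\,\Xi^2\le C\kappa^2\bar\Lambda$ under both laws. By Lemma A.3, $\mathbb E_{\mathbb F}f(c_N)=\mathbb E_{\mathbb B}\Xi-\mathbb E_{\mathbb F}\Xi$, and (5) proves the claim.

Now let $\bar\Lambda\ge1$. The claim is trivial if $\kappa\sqrt{\bar\Lambda}\,\mathfrak h\ge1$. Otherwise choose $\varepsilon$ as in Lemma A.4, and take

$$F_N(u)=\mathbf 1\{\max_k|L_k(u)|<a_*\}.$$

Then $\Phi^*\le\kappa e^{2\min\{L^*,a_*\}}$, and Lemma A.4 gives

$$\mathbb E_{\mathbb F}\Phi^{*4}+\mathbb E_{\mathbb B}\Phi^{*4}\le\kappa^4\Big(2+\int_0^{a_*}8e^{8a}p(a)\,\mathrm da\Big)\le Ce^{C\mathcal D}\kappa^4 .$$

By (7) and (8), $|\mathbb E_{\mathbb F}[F_N(O)f(c_N)]|\le Ce^{C\mathcal D}\varepsilon$. Removing $F_N$ changes the expectation by at most $p(a_*)\le Ce^{C\mathcal D}\varepsilon$. Let $\varepsilon$ decrease to $\kappa\sqrt{\bar\Lambda}\,\mathfrak h$. ∎

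### A.4 From One Sweep to a Run

*Proof of (a).* Let $\mathbb P^M$ be the law of $M$ exact sweeps started from $\Pi$. Let $\mathbb Q$ be any law on the same variables with $\mathcal H=\mathrm{KL}(\mathbb Q\,\|\,\mathbb P^M)<\infty$. For an inexact run, the chain rule gives $\mathcal H=\mathcal H_0+M\mathcal E$.

Let $\mathbb Q_m$ be the law of sweep $m$. Let $\mathbb F_m$ be the forward law with the same marginal for $X$, and $\mathbb B_m$ the backward law with the same marginal for $X'$.

Under $\mathbb P^M$, a sweep depends on earlier sweeps only through its $X$, and on later sweeps only through its $X'$. Apply the chain rule in increasing and in decreasing order of $m$. By convexity of relative entropy,

$$\sum_m\mathrm{KL}(\mathbb Q_m\|\mathbb F_m)\le\mathcal H,\qquad\sum_m\mathrm{KL}(\mathbb Q_m\|\mathbb B_m)\le\mathcal H .$$

The triangle inequality gives $\sum_m\mathfrak h(\mathbb F_m,\mathbb B_m)^2\le4\mathcal H$. Pinsker's inequality gives $\sum_m\mathrm{TV}(\mathbb Q_m,\mathbb F_m)^2\le\mathcal H/2$. Proposition A.5 then yields

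$$\sum_m\mathrm{TV}\big(\mathrm{Law}_{\mathbb Q}(x_0^m),\pi_0\big)^2\le C_*(1+\bar\Lambda)\,\mathcal H .\tag{9}$$

∎

*Proof of (b).* Put $S=\frac1M\sum_mf(x_0^m)-\pi_0f$ and $v=C_*(1+\bar\Lambda)/M$. For $t>0$, apply (9) to $\mathbb P^M$ conditioned on $S>t$. This gives $t^2\le v\log(1/\mathbb P^M(S>t))$, and the same holds for $-S$.

Hence $\mathbb P^M(|S|>t)\le2e^{-t^2/v}$, and so $\mathbb E_{\mathbb P^M}e^{S^2/2v}\le3$. The Donsker–Varadhan inequality gives $\mathbb E_{\mathbb Q}S^2\le2v(\mathcal H+\log3)$. Enlarging $C$ completes the proof. ∎

*Proof of (c).* It suffices to treat $\bar\Lambda\le1$ and to improve the use of Pinsker's inequality in (a). Given $V$, the sweep has the same law under $\mathbb Q_m$ and $\mathbb F_m$.

Let $f$ take values in $[0,1]$. Let $\bar f$ be the mean of $f(c_N)$ for the sweep that accepts every proposal, which does not depend on $V$. The two sweeps agree until the first rejection, so

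$$\big|\mathbb E[f(c_N)\mid V]-\bar f\big|\le\sum_j\big(\lambda_j+|\log w_j(V_j)|\big).$$

The right side has $L^2$ norm at most $2\bar\Lambda$ under both laws. By (5), the two output laws are within $4\bar\Lambda\,\mathrm{KL}(\mathbb Q_m\|\mathbb F_m)^{1/2}$ in total variation. The squares of these distances sum to at most $16\bar\Lambda\mathcal H$. ∎

## B Proof of Theorem 3.2

Constants in this appendix may depend on the assumed bounds and the dimension. Consider one step from $x$ at time $t$ to $y$ at time $t-\Delta t$, and let $\tilde w$ be the right side of (2).

For the unguided proposal, $|\log\tilde w|\le C'(\Delta t+|y-x|)$. For the guided proposal, the two Gaussian densities have equal covariance, and

$$\log\frac{P_{n-1|n}(y\mid x)}{Q_{n-1|n}(y\mid x)}=-\nabla\log G_t(x)\cdot(y-x)+O(\Delta t).$$

This cancels the linear term in the expansion of $\log G_{t-\Delta t}(y)-\log G_t(x)$. Hence $|\log\tilde w|\le C'(\Delta t+|y-x|^2)$.

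Under either downward proposal, $|y-x|/\sqrt{\Delta t}$ has uniformly sub-Gaussian tails. The same is true under the exact reversal. Indeed, since $b_t$ is bounded and $\log p_n$ is Lipschitz, its density in $x$ is proportional to that of $\mathcal N(y,\sigma_t\sigma_t^\top\Delta t)$ times $e^{O(|x-y|+\Delta t)}$.

For small $\Delta t$, the guided bound gives $\int Q_{n-1|n}(\mathrm dy\mid x)\,\tilde w=e^{O(\Delta t)}$ uniformly in $x$. By (2), this integral does not depend on the proposal. So normalisation changes $\log\tilde w$ by $O(\Delta t)$, and $K_n\mathbf 1\le e^{C'\Delta t_n}$. Thus $\kappa\le C'$ in both cases.

Condition (3) holds with $\lambda_n=C'\Delta t_n$ in the guided case and $\lambda_n=C'\sqrt{\Delta t_n}$ in the unguided case. In both, $\mathcal D\le C'$. The barriers satisfy $\bar\Lambda\le C'$ and $\bar\Lambda\le C'\sqrt N$, respectively. Apply Theorem 3.1(a). ∎

## C Proof of Theorem 3.3

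The decisions depend only on the first coordinate, which forms an exact stationary run.

*Step 1: weights and rejection probabilities.* The weight of a step from $x$ to $y$ is

$$w=\exp\{\theta(y-x)-\theta^2/2N\}.$$

Its mean is one for every $x$, so $\kappa=1$.

The log-density of the first coordinate is 2-Lipschitz at every level, because convolution preserves this property. By monotone likelihood ratios, the reversal from $y$ lies stochastically between $\mathcal N(y-2/N,1/N)$ and $\mathcal N(y+2/N,1/N)$. Under the quantile coupling it is therefore within $2/N$ of a Brownian step.

It follows that (3) holds with $\lambda_n$ of order $\theta/\sqrt N$. Given any two states, the log acceptance ratio is within $2\theta/N$ of $\theta\sqrt{2/N}\,\xi$, where $\xi\sim\mathcal N(0,1)$. The conditional rejection probability is thus within $2\theta/N$ of

$$r=\mathbb E\big(1-e^{\theta\sqrt{2/N}\,\xi}\big)_+,\qquad c\,\theta/\sqrt N\le r\le C\theta/\sqrt N .$$

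This gives the stated orders of $\bar\Lambda$, $\mathcal D$ and the summed rejection rate.

*Step 2: the output has a long history.* Trace the output replica of sweep $m$ backwards until its reference draw or the start of the run. Let $A$ be its number of accepted moves. We claim that, for large $N$, integers $1\le t\le c\,\theta N^{3/2}$ and $m>t$,

$$\Pr(A<t/2)\le\frac{Ct}{\theta N^{3/2}}+\frac{C}{\sqrt N}.\tag{10}$$

Along the backward trace, let $k$ be the distance from the target level, and let $v\in\{\pm1\}$ be the direction of the next exchange encountered. An acceptance replaces $k$ by $k+v$, and a rejection replaces $v$ by $-v$. The trace starts at $(k,v)=(0,1)$, and $(0,-1)$ is reset to $(0,1)$.

By Lemma A.1 and Step 1, each exchange encountered has conditional rejection probability $r'$ with $|r'-r|\le2\theta/N$. Put

$$Y=k+\frac{1-r}{2r}\,v.$$

Excluding resets, an increment of $Y$ has conditional mean $v(1-r'/r)$, of absolute value at most $C/\sqrt N$. Its conditional second moment is at most $C/r$.

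To reach the reference, $Y$ must rise by $N$ after its last reset, or from its start. Over $t$ exchanges, the conditional means contribute at most $Ct/\sqrt N\le N/2$. So the martingale formed by the centred increments must reach $N/4$ in absolute value. By Doob's inequality, this has probability at most $Ct/(rN^2)$.

By Markov's inequality, at least $t/2$ of the first $t$ exchanges are rejections with probability at most $Cr$. These two bounds prove (10).

*Step 3: the error accumulates.* Condition on the first coordinate of the whole run. The output's second coordinate is then $\mathcal N(\mu,1)$, with

$$\mu=\frac\beta2(1-\rho)\sum_{i=0}^{A-1}\rho^i(1+v_i)\ \ge0 .$$

Here $v_i=1$ if the $(i+1)$-th most recent accepted move was upward, and $v_i=-1$ otherwise. The ladder has height $N$, so all partial sums of the $v_i$ are at least $-N$. Summation by parts gives $\sum_i\rho^iv_i\ge-N$. Since $N(1-\rho)\le\gamma$,

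$$\mu\ge\frac\beta2\big(1-e^{-\gamma A/N}-\gamma\big).\tag{11}$$

Under $\pi_0$, the second coordinate is $\mathcal N(0,1)$.

*Step 4: part (a).* Choose $t=\lfloor c\,\theta N^{3/2}\rfloor$ with $c$ small, and set $\gamma=2N/t$ and $\beta=2\sqrt{\epsilon/\gamma}$. By (4), $\mathcal E\le\epsilon$.

If $\theta\sqrt N$ exceeds a large constant, then $\gamma\le1/4$ and the right side of (10) is at most $1/2$. By (11), $\mu\ge\beta/6$ with probability at least $1/2$. Since $\mu\ge0$ always, every output after sweep $t$ satisfies

$$\Pr(z>0)-\tfrac12\ge c\min\{1,\beta\}.$$

Finally $\beta^2=2\epsilon t/N\ge c\,\bar\Lambda\epsilon$, which proves (a).

*Step 5: part (b).* Choose $\beta$ so that $\Pr(|\xi|<\beta/8)\ge1-\epsilon$. Then fix $\gamma\le1/4$ with $\gamma\beta^2/4\le\epsilon$, and take $t=\lfloor N^{5/4}\rfloor$.

By (10) and (11), $\mu\ge\beta/4$ with probability tending to one as $N\to\infty$, uniformly in $m>t$. The event $\{z>\beta/8\}$ therefore has probability at least $\Pr(\xi>-\beta/8)-o(1)$ under the output law. Under $\pi_0$ it has probability $\Pr(\xi>\beta/8)$. The difference is at least $1-\epsilon-o(1)$. ∎
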